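\documentclass[11pt]{article}
\usepackage{lmodern,amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Sharp functional large deviation principles in the deep limit
of wide random neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian field on the sphere generated by an infinitely wide random
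neural network, centered by its spherical average, as the depth diverges.
Di Lillo, Macci and Pacchiarotti proved a functional large deviation principle
(LDP) in the low-disorder regime, and showed that its analogue for continuous
functions fails in the sparse regime, which includes ReLU. For every kernel in
their class, and in all three regimes, we determine exactly the Sobolev spaces
$H^{s,p}$, $s\in\R$, $1\le p<\infty$, in which an LDP with a good non-trivial rate
function holds. We identify its speed and its rate function. In the sparse regime
we also prove an LDP for the graph of the field, which contains the known
finite-dimensional LDPs and removes their regularity assumption. Under that
assumption, we show that large deviations concentrate on points beyond the
critical Lebesgue exponent.
\end{abstract}

\section{Introduction}
When the widths of a randomly initialized feedforward network diverge, its output
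converges to a Gaussian field \cite{Neal,Hanin}. For inputs on $\Sd$ and depth $L$,
this field $T_L$ is isotropic, and its covariance function is the $L$-th iterate of
a kernel $\kappa$ determined by the activation. As $L$ grows, three behaviours
appear \cite{DMSV}: the \emph{low-disorder} regime $\kappa'(1)<1$, the \emph{sparse}
regime $\kappa'(1)=1$, and the \emph{high-disorder} regime $\kappa'(1)>1$.

Functional large deviations are known for growing width and fixed depth (see
\cite{MPPTT} and its references). The deep limit was studied by Di Lillo, Macci and
Pacchiarotti \cite{DMP}, who center $T_L$ by its average or by its value at the
North Pole. In the low-disorder regime they obtain an LDP in $C(\Sd)$. In the sparse
regime, under a regularity assumption on $\kappa$, they obtain LDPs for finitely many
values of the field, and prove that these do not extend to $C(\Sd)$. They give no LDP
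in the high-disorder regime. The closest later work we know is by Di Lillo, Maini and
Marinucci \cite{DMM}. Under regularity assumptions they show that, in the last two
regimes, the rescaled covariance converges pointwise to a function with a power
singularity. They deduce central and non-central limit theorems for scalar integral
functionals. A related second-order expansion for ReLU is in \cite{MP}. To our
knowledge, no functional LDP for this deep limit has been proved outside the
low-disorder regime.

In this paper we prove such LDPs. Let $U_L$ be $T_L$ minus its average.
Theorems \ref{th:sob} and \ref{th:high} give a necessary and sufficient condition on
$(\kappa,s,p)$ for $U_L$ to satisfy an LDP in $H^{s,p}$, at some speed, with a good
non-trivial rate function. Theorem \ref{th:graph} gives a functional LDP in the sparse
regime at the very speed considered in \cite{DMP}, for both centerings, by viewing the
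field as a compact set. These three theorems need no regularity assumption.
Theorem \ref{th:cond} describes the deviations in $L^p$ for large $p$.
For ReLU and $d\ge2$ the outcome is the following.
\begin{center}
\begin{tabular}{lll}
object & speed & rate function, up to constants\\ \hline
$U_L$ in $L^p$, $p<2d$ & $L^3$ & squared Sobolev norm of order $(d-1)/2$\\
the measure $|U_L|^p\,dx$, $p>2d$ & $L^{2+2d/p}$ & sum of (mass)$^{2/p}$ over the atoms\\
the graph of $U_L$ & $L^2$ & sum of squared heights of spikes
\end{tabular}
\end{center}

Section \ref{sec:pre} fixes notation and lists the classical tools.
Section \ref{sec:fdd} treats finitely many harmonic coefficients, and
Section \ref{sec:fun} contains the functional results for $\kappa'(1)\le1$.
Section \ref{sec:high} deals with $\kappa'(1)>1$. The proofs are collected in
Appendix \ref{app}.

Taken together, the results explain the failure found in \cite{DMP}. In the sparse
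regime a narrow spike is much more likely than a macroscopic deviation of the same
height, and the choice of topology decides which of the two is observed.

\section{Preliminaries}\label{sec:pre}
The letter $K$ denotes positive finite constants, which may change from line to line.
We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\subsection{Large deviations}
We use the terminology of \cite{DZ}; speeds always tend to infinity. A rate function on
a vector space is \emph{trivial} if it is infinite outside the origin. Besides the
contraction principle and the theorems of G\"artner--Ellis and Dawson--G\"artner, we
use the following facts.
\begin{itemize}
\item[(F1)] \cite[Theorem 4.1.11, Lemma 1.2.18]{DZ} Let $X_L$ be exponentially tight at
speed $\tau_L$ in a metric space. Suppose that, for every $x$, the upper and lower limits
in $L$ of $\tau_L^{-1}\log P(X_L\in B(x,\eps))$ both tend to $-J(x)$ as $\eps\to0$. Then
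the LDP holds with good rate function $J$.
\item[(F2)] (Borell--TIS, \cite[Theorem 2.1.1]{AT}) If $W$ is the supremum of a bounded
separable centered Gaussian process with variances at most $\sigma^2$, then
$P(W\ge\E W+r)\le e^{-r^2/(2\sigma^2)}$ for $r>0$.
\item[(F3)] (Cameron--Martin formula and symmetry, \cite{Bog}) Let $X$ be a centered
Gaussian vector in a separable Banach space, $\zeta$ a continuous linear functional of
$X$, and $h=\E[\zeta X]$. Then
$P(\|X-h\|<\eps)\ge e^{-\Var(\zeta)/2}P(\|X\|<\eps)$.
\end{itemize}

\subsection{Isotropic random fields on the sphere}
Let $d\ge1$. Let $\lambda$ be the uniform \emph{probability} measure on $\Sd$, $N$ the
North Pole, and $\nu$ the law of $\langle x,N\rangle$ under $\lambda$; its density is
proportional to $(1-t^2)^{d/2-1}$. Fix a basis $\{Y_{\ell j}\}$ of real spherical
harmonics, orthonormal in $L^2(\lambda)$, where $\ell\ge0$ and
$1\le j\le n_\ell\asymp(1+\ell)^{d-1}$. We write $f_{\ell j}$ for the coefficients of $f$,
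and $G_\ell$ for the Gegenbauer polynomials, with $G_\ell(1)=1$; see \cite{DX}.

For $s\in\R$ and $1\le p<\infty$, the space $H^{s,p}$ is the completion of the spherical
polynomials under $\|f\|_{s,p}=\|(1-\Delta)^{s/2}f\|_{L^p(\lambda)}$. Thus $H^{0,p}=L^p$.
Throughout,
\[
\theta=\frac{d}{\max\{p,2\}}-s .
\]
The Sobolev embeddings \cite{Tri} (and H\"older's inequality if $p\le2$) give
$H^{1/2,p}\subset C(\Sd)$ for $p>2d$, and
\begin{equation}\label{eq:emb}
\|f\|_{s,p}^2\lesssim\sum_{\ell,j}(1+\ell)^{d-2\theta}f_{\ell j}^2 .
\end{equation}
Let $X=\sum_{\ell\ge1,j}\sqrt{c_\ell}\,\zeta_{\ell j}Y_{\ell j}$, with i.i.d.\ standard
normal $\zeta_{\ell j}$. By isotropy and Fubini's theorem,
\begin{equation}\label{eq:mom}
\big(\E\|X\|_{s,p}^p\big)^{2/p}\asymp\sum_{\ell\ge1}\ell^{2s}n_\ell c_\ell ,
\end{equation}
and $X\in H^{s,p}$ a.s.\ exactly when the series converges.

Put $\mu_\ell(k)=\int t^kG_\ell\,d\nu$. This vanishes unless $k-\ell\in\{0,2,4,\dots\}$,
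in which case Rodrigues' formula gives
\[
\mu_\ell(k)=2^{-k}\binom{k}{(k+\ell)/2}\,
\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac{k+\ell}2+1)}{\Gamma(\frac{k+\ell+d+1}2)},
\qquad \frac{\mu_{\ell+2}(k)}{\mu_\ell(k)}=\frac{k-\ell}{k+\ell+d+1}.
\]
Use Stirling's formula for $\ell\in\{0,1\}$ and then multiply the ratios. For such pairs
with $k\ge1$ this yields
\begin{equation}\label{eq:mu}
\mu_{\ell+2}(k)\le\mu_\ell(k)\lesssim k^{-d/2}e^{-\ell^2/(4k)},\qquad
\mu_\ell(k)\asymp k^{-d/2}\ \text{ if }\ell\le2\sqrt k .
\end{equation}
Summing over $\ell$, we get
\begin{equation}\label{eq:musum}
\sum_{\ell\ge1}\ell^{2s}n_\ell\,\mu_\ell(k)\asymp k^s\qquad(k\ge1,\ s>-d/2).
\end{equation}

\subsection{Random neural networks and the three regimes}
We work with the class of kernels of \cite{DMP}:
\[
\kappa(t)=\sum_{k\ge0}b_kt^k,\qquad b_k\ge0,\qquad\kappa(1)=1,\qquad m:=\kappa'(1)<\infty,
\]
with infinitely many $b_k>0$. For a network without biases, the $b_k$ are the normalized
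squared Hermite coefficients of the activation. Let $\kappa_L(t)=\sum_kb_{k,L}t^k$ be the
$L$-th iterate of $\kappa$, and $T_L$ the continuous centered Gaussian field with
covariance $\kappa_L(\langle x,y\rangle)$. We use the observation, exploited in \cite{LT},
that $b_{k,L}=P(Z_L=k)$ for a Galton--Watson process $Z_L$ with $Z_0=1$ and offspring law
$(b_k)$. The three regimes are its subcritical, critical and supercritical cases. Set
\[
U_L=T_L-\int T_L\,d\lambda,\quad V_L=T_L-T_L(N),\quad
F_L=\kappa_L-\kappa_L(0),\quad q_L=1-\kappa_L(0),\quad v_L=\frac1{q_L}.
\]
For $\ell\ge1$ the coefficients of $U_L$ are independent centered Gaussian variables with
variances
\begin{equation}\label{eq:C}
C_{\ell,L}=\int F_LG_\ell\,d\nu=\sum_{k\ge1}b_{k,L}\,\mu_\ell(k).
\end{equation}

Let $t^*$ be the smallest fixed point of $\kappa$ in $[0,1]$, and $\gamma=\kappa'(t^*)$.
Then $\kappa_L\to t^*$ on $(-1,1)$ \cite[Chapter I]{AN}. If $m\le1$, then $b_0>0$,
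$t^*=1$, $\gamma=m$ and $q_{L+1}/q_L\to m$. If $m>1$, then $t^*<1$ and $\gamma<1$.
Moreover $\gamma=0$ exactly when $b_0=b_1=0$.

In the sparse regime, the regularity assumption of \cite{DMP} reads as follows, with
$\alpha=\rho-1$ in their notation. It is in force only where we say so.
\begin{assumption}\label{ass}
We have $m=1$ and $\kappa(t)-t\sim c(1-t)^{1+\alpha}$ as $t\to1^-$, for some $c,\alpha>0$.
\end{assumption}
It implies $v_L\sim(c\alpha L)^{1/\alpha}$ \cite[Lemma 3.3]{DMP}. So $v_L$ is, up to a
constant, the speed used there.

\section{Results for finite-dimensional distributions}\label{sec:fdd}
We consider finitely many harmonic coefficients, rather than finitely many values. Their
natural speed is
\[
w_L=1/\max\{C_{1,L},C_{2,L}\},
\]
which equals $1/\max_{\ell\ge1}C_{\ell,L}$ by \eqref{eq:mu}.

\begin{theorem}\label{th:fdd}
In all three regimes $w_L\to\infty$, and $A_\ell=\lim_Lw_LC_{\ell,L}$ exists for every
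$\ell\ge1$. Put $A_0=0$ and
\begin{equation}\label{eq:I}
I(f)=\frac12\sum_{\ell,j}\frac{f_{\ell j}^2}{A_\ell}
\qquad(0/0=0,\ \ a/0=\infty\text{ for }a>0).
\end{equation}
For every $n$, the projection $P_nU_L$ on the harmonics of degree at most $n$ satisfies the
LDP with speed $w_L$. Its good rate function is the restriction of $I$ to the range of $P_n$.
\end{theorem}

Three lemmas describe $A_\ell$ and $w_L$. The first is a form of the classical monotone
ratio lemma (\cite{Pap}, \cite[Section I.7]{AN}). We include a proof, since we have to
allow $b_1=0$.

\begin{lemma}\label{lem:ratio}
Let $\gamma>0$ and $\gamma_L=\prod_{j=1}^{L-1}\kappa'(\kappa_j(0))$. For $k\ge1$, the ratio
$b_{k,L}/\gamma_L$ is non-decreasing in $L$, with limit $\pi_k$. The series
$\Pi(t)=\sum_{k\ge1}\pi_kt^k$ converges on $[0,1)$, where
\begin{equation}\label{eq:abel}
\Pi(\kappa(t))=\gamma\,\Pi(t)+\Pi(b_0).
\end{equation}
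\end{lemma}

We speak of the \emph{coloured case} if $\gamma>0$ and $\int_0^1\Pi\,d\nu<\infty$, that is,
$\sum_k\pi_kk^{-d/2}<\infty$. Otherwise we speak of the \emph{white case}. A similar
integrability dichotomy governs the non-linear functionals in \cite{DMM}.

\begin{lemma}\label{lem:spec}
In the coloured case there is $K_0>0$ with $w_L\sim K_0/\gamma_L$ and
$A_\ell=K_0\sum_k\pi_k\mu_\ell(k)$ for $\ell\ge1$. In the white case $A_\ell=1$ for
$\ell\ge1$, except that $A_\ell=0$ for odd $\ell$ if $\kappa$ is even, and for even $\ell$
if $\kappa$ is odd. In both cases
\begin{equation}\label{eq:dom}
A_{\ell+2}\le A_\ell\le1,\qquad w_LC_{\ell,L}\le KA_\ell\qquad(\ell,L\ge1).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:speed}
\emph{(i)} If $m<1$, then $\sum_k\pi_kk^s<\infty$ for all $s<1$, and $w_L\sim Kv_L$.

\emph{(ii)} If $m=1$, then $\gamma_L=o(q_L)$ and $\Pi'(t)(\kappa(t)-t)\to\Pi(b_0)>0$ as
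$t\to1^-$. The coloured case occurs if and only if
\begin{equation}\label{eq:int}
\int_0^1\frac{(1-t)^{d/2}}{\kappa(t)-t}\,dt<\infty .
\end{equation}

\emph{(iii)} Under Assumption \ref{ass}, we have $\Pi(1-u)\sim Ku^{-\alpha}$ as $u\to0^+$,
$\gamma_L\sim Kq_L^{1+\alpha}$, and
\[
w_L\sim K\begin{cases}L^{1+1/\alpha},&d>2\alpha,\\
L^{1+1/\alpha}/\log L,&d=2\alpha,\\ L^{(1+d/2)/\alpha},&d<2\alpha.\end{cases}
\]
If $d>2\alpha$, then $A_\ell\asymp\ell^{2\alpha-d}$ for $\ell\ge1$ (for even $\ell$ only, if
$\kappa$ is even).
\end{lemma}

\section{Functional results}\label{sec:fun}
\subsection{Sobolev spaces}
Call $(s,p)\in\R\times[1,\infty)$ \emph{admissible} if $\{U_L\}$ takes values in $H^{s,p}$
and satisfies there, at some speed, an LDP with a good non-trivial rate function.

\begin{theorem}\label{th:sob}
If $\kappa'(1)<1$, then $(s,p)$ is admissible if and only if $\sum_{k\ge1}k^sb_k<\infty$.
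If $\kappa'(1)=1$, then $(s,p)$ is admissible if and only if $s<1$ and one of the following
holds:
\begin{itemize}
\item $\theta>d/2$;
\item $\theta=d/2$ and \eqref{eq:int} holds;
\item $\theta<d/2$ and $(1-t)^{1+\theta}/(\kappa(t)-t)\to0$ as $t\to1^-$.
\end{itemize}
Under Assumption \ref{ass} this condition becomes $s<1$ and $\theta>\min\{\alpha,d/2\}$.

For every admissible pair, $\{U_L\}$ satisfies the LDP in $H^{s,p}$ with speed $w_L$ and
good rate function \eqref{eq:I}. Any other speed giving a good non-trivial rate function is
asymptotic to a constant multiple of $w_L$.
\end{theorem}

\begin{remark}[The low-disorder regime]
Here all pairs with $s\le1$ are admissible. By the embedding into $C(\Sd)$ and contraction,
$U_L$ and $V_L=U_L-U_L(N)$ always satisfy non-trivial LDPs in $C(\Sd)$ with speed $v_L$.
By \cite{HSV}, $q_L/m^L$ has a positive limit if $\sum_kb_kk\log k<\infty$, and tends to
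zero otherwise. In the first case we recover \cite[Theorem 4.1]{DMP}, whose speed is
$m^{-L}$. In the second case the rate function of that theorem is trivial, and $v_L$ is the
correct speed.
\end{remark}

\begin{remark}[The sparse regime]
Every sparse kernel satisfies $\kappa(t)-t\gtrsim(1-t)^2$, because $\kappa''$ is positive and
increasing on $(0,1)$. So for $d\ge3$ and $p<d$ the LDP holds in $L^p$ for all of them.
\end{remark}

Weak convergence has a different threshold.

\begin{proposition}\label{prop:weak}
In all three regimes, $\sqrt{w_L}\,U_L$ converges weakly in $H^{s,p}$ if and only if
$\sum_{\ell\ge1}\ell^{2s+d-1}A_\ell<\infty$. The limit is
$\sum_{\ell,j}\sqrt{A_\ell}\,\zeta_{\ell j}Y_{\ell j}$. Under Assumption \ref{ass} the
condition is $s<-\min\{\alpha,d/2\}$.
\end{proposition}

In \cite{DMP}, exponential tightness is derived from tightness of the rescaled fields. The
proposition shows that this route is closed in the sparse regime: for ReLU and $d\ge2$, the
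LDP holds in $L^2$, while $\sqrt{w_L}\,U_L$ is not tight even in $H^{-1/2,2}$.

\subsection{Graphs}
Let $m=1$. If $\kappa$ is even, then $T_L(-x)=T_L(x)$, and we regard the fields as functions
on $\X=\Sd/\{\pm1\}$. Otherwise we put $\X=\Sd$. Let $D$ be the geodesic distance on $\X$ and
$|\X|$ its Riemannian volume; $\lambda$ still denotes the uniform probability.

Give $\X\times\R$ the maximum metric, and let $\mathcal K$ be the space of its non-empty
compact subsets, with the Hausdorff distance. The map sending $f$ to its graph $\gr f$ is a
homeomorphism of $C(\X)$ onto its image in $\mathcal K$, but the image is not closed. This
way of completing spaces of continuous functions is classical \cite{Sen}. For
$\Gamma\in\mathcal K$ write $\Gamma_x=\{y:(x,y)\in\Gamma\}$, and define
\[
J(\Gamma)=\frac12\sum_{x\in\X}\big[(\max\Gamma_x)^2+(\min\Gamma_x)^2\big]
\]
if every $\Gamma_x$ is an interval containing $0$, and $J(\Gamma)=\infty$ otherwise. A set
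with $J(\Gamma)<\infty$ consists of $\X\times\{0\}$ and countably many upward or downward
vertical segments, which we call \emph{spikes}.

\begin{theorem}\label{th:graph}
Let $\kappa'(1)=1$. Then $\{\gr U_L\}$ satisfies the LDP in $\mathcal K$ with speed $v_L$ and
good rate function $J$. More generally, let $x_1,\dots,x_n\in\X$ be distinct. Then
$(\gr U_L,U_L(x_1),\dots,U_L(x_n))$ satisfies the LDP in $\mathcal K\times\R^n$ with speed
$v_L$. The good rate function at $(\Gamma,y)$ is $J(\Gamma)$ if $y_i\in\Gamma_{x_i}$ for all
$i$, and $\infty$ otherwise.
\end{theorem}

\begin{remark}[Consequences by contraction]
The sequence $\{\gr V_L\}$ satisfies the LDP with speed $v_L$ and good rate function
$\inf_{a\in\R}J(\Gamma+(0,a))$ if $0\in\Gamma_N$, and $\infty$ otherwise. The vector
$(U_L(x_i))_{i\le n}$ has rate function $|y|^2/2$. This gives the sparse part of
\cite[Theorems 3.1 and 3.2]{DMP}, now without Assumption \ref{ass}. Also, for $r>0$,
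\[
\lim_L\frac1{v_L}\log P(\|U_L\|_\infty>r)=-\frac{r^2}2,\qquad
\lim_L\frac1{v_L}\log P(\|V_L\|_\infty>r)=-\frac{r^2}4 .
\]
Hence at every speed $o(v_L)$ the trivial LDP does hold in $C(\Sd)$, a point left undecided
in \cite[Remark 4.2]{DMP}. Finally $J(\gr f)=\infty$ for every continuous $f\ne0$, in
agreement with the negative result \cite[Theorem 4.2]{DMP}.
\end{remark}

\subsection{Beyond the critical exponent}
Under Assumption \ref{ass}, the pair $(0,p)$ is admissible exactly when
$\max\{p,2\}<d/\alpha$. For $p>\max\{2,d/\alpha\}$ put $p'=p/(p-1)$ and
\begin{gather*}
\Phi(r)=1-\big(1+(r^2/2)^{-\alpha}\big)^{-1/\alpha},\qquad\Phi(0)=1,\\
\Sigma=|\X|^{-2/p}\sup_{\|g\|_{L^{p'}(\R^d)}\le1}\iint\Phi(|z-z'|)g(z)g(z')\,dz\,dz' .
\end{gather*}
Since $\Phi(|\cdot|)\in L^{p/2}(\R^d)$, Young's inequality gives $0<\Sigma<\infty$.

\begin{theorem}\label{th:cond}
Let Assumption \ref{ass} hold and $\max\{2,d/\alpha\}<p<\infty$. Then $\{|U_L|^p\lambda\}$
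satisfies the LDP in the space of finite positive measures on $\X$, with the weak topology,
at speed $v_L^{1+d/p}$. The good rate function is
\[
J_p(\eta)=\frac1{2\Sigma}\sum_{x\in\X}\eta(\{x\})^{2/p}
\]
if $\eta$ is purely atomic, and $J_p(\eta)=\infty$ otherwise.
\end{theorem}

The function $\Phi$ comes from Slack's limit theorem for critical branching processes
\cite{Slack}. The appearance of atoms is in the spirit of concentration-compactness
\cite{Lions}. Localized optimal fluctuations for powers of stationary Gaussian processes
were described in the physics literature in \cite{Mee}. At $p=d/\alpha$ we prove only the
negative statement contained in Theorem \ref{th:sob}.

\subsection{Some examples}
\begin{example}[ReLU]
Assumption \ref{ass} holds with $\alpha=1/2$ and $c=2\sqrt2/(3\pi)$ \cite{DMP}, so
$v_L\sim2L^2/(9\pi^2)$. The pair $(s,p)$ is admissible if and only if
$s<\min\{1,\,d/\max\{p,2\}-1/2\}$. For $d\ge2$ we have $w_L\sim KL^3$ and
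$A_\ell\asymp\ell^{1-d}$, which gives the table in the Introduction. For $d=1$ we have
$w_L\sim KL^3/\log L$, and $I(f)=\|f\|_2^2/2$ on functions with zero average.
\end{example}

\begin{example}[Critical exponential activation]
For $\kappa(t)=(2-t^2)^{-1/2}$ we have $\alpha=1$ and
$1-\kappa_L(t)^2=(L+(1-t^2)^{-1})^{-1}$. Thus $2L^2F_L(t)\to t^2/(1-t^2)$. Take $d=4$. Then
$G_\ell$ is a multiple of the derivative of the Legendre polynomial of degree $\ell+1$, and
one finds $w_L\sim8L^2$ and $A_\ell=12/((\ell+1)(\ell+2))$ for even $\ell\ge2$. The pair
$(0,p)$ is admissible exactly for $p<4$. On even functions with zero average,
\[
I(f)=\frac1{24}\int_{\mathbb S^4}\big(|\nabla f|^2+2f^2\big)\,d\lambda .
\]
\end{example}

\section{The high-disorder regime}\label{sec:high}
If $\kappa'(1)>1$, then $U_L(x)$ does not tend to zero. Its harmonic coefficients do, and
this suffices for LDPs in spaces of distributions.

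\begin{theorem}\label{th:high}
Let $\kappa'(1)>1$ and put $\alpha=\log(1/\kappa'(t^*))/\log\kappa'(1)\in(0,\infty]$. Then
$(s,p)$ is admissible if and only if $s<0$ and $\theta>\min\{\alpha,d/2\}$. In this case the
speed and the rate function are as in Theorem \ref{th:sob}. Moreover, $\sqrt{w_L}\,U_L$
converges weakly in $H^{s,p}$ if and only if $s<-\min\{\alpha,d/2\}$.
\end{theorem}

\appendix
\section{Proofs}\label{app}
We write $\delta_L=\kappa_{L+1}(0)-\kappa_L(0)=F_L(b_0)$ and use the identity
\begin{equation}\label{eq:rec}
F_L(\kappa(t))=F_{L+1}(t)+F_L(b_0).
\end{equation}
Note that $|F_L(t)|\le F_L(|t|)$. If $\kappa$ is neither even nor odd, then
$r_0=\max_{[-1,0]}|\kappa|$ lies in $[b_0,1)$, and \eqref{eq:rec} gives
\begin{equation}\label{eq:neg}
\sup_{[-1,0]}|F_{L+1}|\le2F_L(r_0).
\end{equation}

\subsection{Proof of Lemma \ref{lem:ratio}}
By the chain rule,
\[
\frac{F_{L+1}'(t)}{\gamma_{L+1}}=\frac{F_L'(t)}{\gamma_L}\cdot
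\frac{\kappa'(\kappa_L(t))}{\kappa'(\kappa_L(0))}.
\]
The last factor is a power series with non-negative coefficients and constant term $1$. This
proves the monotonicity, so $F_L/\gamma_L\uparrow\Pi$ on $[0,1]$. Divide \eqref{eq:rec} by
$\gamma_L$ and use $\gamma_{L+1}/\gamma_L\to\gamma$. We obtain \eqref{eq:abel} as an identity
in $[0,\infty]$.

If $m\le1$, convexity gives $\delta_j\le\kappa'(\kappa_j(0))\delta_{j-1}$. Hence
$\delta_L\le b_0\gamma_{L+1}\le b_0\gamma_L$ and $\Pi(b_0)\le b_0$. By \eqref{eq:abel}, $\Pi$
is finite at all the points $\kappa_n(0)$, which tend to $1$. If $m>1$ and $t\in[0,1)$, then
$\kappa_j(t)\to t^*$ geometrically, and $\log\kappa'$ is Lipschitz near $t^*$. So the product
of the factors above converges, and $\Pi(t)\le\sup_LF_L'(t)/\gamma_L<\infty$. \qed

\subsection{Proof of Lemma \ref{lem:spec} and Theorem \ref{th:fdd}}
Since $F_L\to0$ boundedly on $(-1,1)$, we have $C_{\ell,L}\to0$ and $w_L\to\infty$.

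In the coloured case, \eqref{eq:C} gives
$C_{\ell,L}/\gamma_L\uparrow\sum_k\pi_k\mu_\ell(k)$, which is finite by \eqref{eq:mu}. Thus
$w_L\gamma_L$ decreases to some $K_0>0$, and all the claims of the lemma follow.

In the white case put $M_L=\int_0^1F_L\,d\nu$. We claim that $F_L(r)$ and $F_{L-1}(r)$ are
$o(M_L)$ for each $r\in[0,1)$. If $\gamma>0$, both are $O(\gamma_L)$, whereas
$M_L/\gamma_L\to\infty$. If $\gamma=0$, then $b_{k,L}=0$ for $k<2^L$. So, for $r<r'<1$,
\[
F_L(r)\le(r/r')^{2^L}F_L(r')\le(r/r')^{2^L}M_L/\nu([r',1]),
\]
and $F_{L-1}(r)=F_L(\kappa^{-1}(r))$. This proves the claim.

It follows that the probability measures $M_L^{-1}F_L\,d\nu$ on $[0,1]$ converge to the unit
mass at $1$. Therefore $\int_0^1F_LG_\ell\,d\nu\sim M_L$. If $\kappa$ is neither even nor odd,
\eqref{eq:neg} yields $C_{\ell,L}\sim M_L$. Otherwise $F_L$ has the parity of $\kappa$; then
$C_{\ell,L}\sim2M_L$ if $\ell$ has that parity, and $C_{\ell,L}=0$ if not. This identifies
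$A_\ell$, and \eqref{eq:dom} holds because $w_LC_{\ell,L}\le1$.

Theorem \ref{th:fdd} now follows from the G\"artner--Ellis theorem. \qed

\subsection{Proof of Lemma \ref{lem:speed}}
For $m\le1$ we have $\delta_L/\gamma_L\to\Pi(b_0)\ge F_1(b_0)>0$.

(i) By \eqref{eq:abel}, $\Pi(\kappa_n(0))=\Pi(b_0)(1-m^n)/(1-m)$. So $\Pi(1)<\infty$ and
$\Pi(1)-\Pi(1-q_n)=m^n\Pi(1)$. As $q_{n+1}/q_n\to m$, monotonicity gives
$\Pi(1)-\Pi(1-u)=u^{1+o(1)}$. Hence
\[
\sum_{k\ge x}\pi_k\lesssim\Pi(1)-\Pi(1-1/x)=x^{-1+o(1)},
\]
which proves the first claim. We are thus in the coloured case, and
$q_L/\gamma_L=F_L(1)/\gamma_L\to\Pi(1)$ gives $w_L\sim Kv_L$.

(ii) We have $\gamma_L\asymp\delta_L=q_L-q_{L+1}=o(q_L)$. Let $\phi(t)=\kappa(t)-t$, which is
positive on $[0,1)$. By \eqref{eq:abel} and the convexity of $\Pi$ and $\kappa$,
\[
\Pi'(t)\phi(t)\le\Pi(b_0)\le\Pi'(\kappa(t))\phi(t),\qquad
\phi(\kappa(t))\ge\kappa'(t)\phi(t).
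\]
So $\kappa'(t)\Pi(b_0)\le(\Pi'\phi)(\kappa(t))\le\Pi(b_0)$, and the limit follows. For
\eqref{eq:int}, write $\int_0^1\Pi\,d\nu=\int_0^1\Pi'(t)\nu([t,1])\,dt$ and use
$\nu([t,1])\sim K(1-t)^{d/2}$.

(iii) The behaviour of $\Pi$ follows by integrating (ii). Also
$\delta_L=\phi(1-q_L)\sim cq_L^{1+\alpha}\sim KL^{-1-1/\alpha}$, which gives that of $\gamma_L$.
Condition \eqref{eq:int} means $d>2\alpha$, and then $w_L\sim K_0/\gamma_L$.

If $d\le2\alpha$, then $w_L\sim K/M_L$, where $M_L=\int_0^1\nu([t,1])\,dF_L(t)$. On the interval
$[\kappa_n(0),\kappa_{n+1}(0)]$ the function $F_L$ increases by $\delta_{L+n}$. On the same
interval $\nu([t,1])\sim Kn^{-d/(2\alpha)}$, uniformly as $n\to\infty$. Any fixed number of these
intervals contributes $O(\gamma_L)=o(M_L)$. Hence
\[
M_L\sim K\sum_{n\ge1}(L+n)^{-1-1/\alpha}n^{-d/(2\alpha)},
\]
and comparison with an integral gives the other two speeds.

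Finally let $d>2\alpha$. If $\kappa$ is not even, $\Pi$ is bounded on $(-1,0]$ by \eqref{eq:neg}.
So its even and odd parts are both asymptotic to $K(1-t)^{-\alpha}$. By Karamata's Tauberian
theorem, the sum of $\pi_k$ over the $k\in[x,2x)$ of either parity is asymptotic to $Kx^\alpha$.
If $\kappa$ is even, the same holds for even $k$. Split $\sum_k\pi_k\mu_\ell(k)$ into dyadic blocks
and use \eqref{eq:mu} to get $A_\ell\lesssim\ell^{2\alpha-d}$. The block $[\ell^2,2\ell^2)$ gives
the lower bound for large $\ell$, and \eqref{eq:dom} extends it to the remaining $\ell$. \qed

\subsection{Proof of Theorem \ref{th:sob}}
Steps 1--3 are valid in all three regimes. In the first two we show that $(s,p)$ is admissible if
and only if
\[
\text{(C1)}\quad S_L(s):=\sum_{\ell\ge1}\ell^{2s}n_\ell C_{\ell,L}\to0\ \ (L\to\infty),
\qquad\quad
\text{(C2)}\quad\ell^{d-2\theta}A_\ell\to0\ \ (\ell\to\infty).
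\]
By \eqref{eq:musum},
\begin{equation}\label{eq:S}
S_L(s)\asymp\E[Z_L^s;\,Z_L\ge1]\qquad(s\ge0).
\end{equation}
In particular $S_L(s)$ is finite for all $L$ if $\sum_{k\ge1}k^sb_k<\infty$, and for no $L$
otherwise.

\medskip\noindent\emph{Step 1: sufficiency.}
Assume (C1) and (C2). By \eqref{eq:emb} and \eqref{eq:dom}, every functional of norm one on
$H^{s,p}$, applied to $U_L-P_nU_L$, has variance at most $\eps_n/w_L$, where
$\eps_n=K\sup_{\ell>n}\ell^{d-2\theta}A_\ell\to0$. By \eqref{eq:mom} and (C1),
$\E\|U_L-P_nU_L\|_{s,p}\to0$ as $L\to\infty$. So (F2) gives
\[
\limsup_L\frac1{w_L}\log P(\|U_L-P_nU_L\|_{s,p}>r)\le-\frac{r^2}{2\eps_n}\qquad(r>0).
\]
Thus the $P_nU_L$ are exponentially good approximations of $U_L$. By Theorem \ref{th:fdd} they
satisfy the LDP with rate function $I_n$, equal to $I$ on the range of $P_n$ and to $\infty$
elsewhere.

By (C2) and \eqref{eq:emb}, the level sets of $I$ are compact in $H^{s,p}$, and $P_nf\to f$
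whenever $I(f)<\infty$. Since $I_n\ge I$ and $I_n(P_nf)\le I(f)$, it follows that
$I(f)=\sup_{r>0}\liminf_n\inf_{B(f,r)}I_n$. Also $\inf_FI\le\inf_FI_n$ for every set $F$. By the
theorem on exponential approximations \cite[Theorem 4.2.16]{DZ}, $\{U_L\}$ satisfies the LDP with
speed $w_L$ and good rate function $I$. It is non-trivial because $\max\{A_1,A_2\}=1$.

\medskip\noindent\emph{Step 2: necessity.}
Suppose that the LDP holds with speed $\tau_L$ and a good non-trivial rate function $\tilde I$. By
contraction, each coefficient of $U_L$ satisfies an LDP with a good rate function. Take a
subsequence along which $w_L/\tau_L\to\beta\in[0,\infty]$. If $\beta=0$, a coefficient with
$A_\ell=1$ has rate function identically zero, which is not good. If $\beta=\infty$, all
coefficients have the trivial rate function, and then $\tilde I$ is trivial. So $0<\beta<\infty$.

Along the subsequence, Theorem \ref{th:fdd} and the Dawson--G\"artner theorem give the LDP for the
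whole sequence of coefficients, in the product topology, with speed $\tau_L$ and rate function
$\beta I$. By contraction and uniqueness of rate functions, every coefficient sequence with
$I<\infty$ belongs to $H^{s,p}$, and $\tilde I=\beta I$. Hence $\beta$ does not depend on the
subsequence, which proves the claim on the speed. Moreover $\{I\le1\}$ is compact in $H^{s,p}$.
Since $\tilde I$ is good and vanishes only at $0$, we have $U_L\to0$ in probability. For centered
Gaussian vectors this implies $\E\|U_L\|_{s,p}^p\to0$ \cite{Bog}, and \eqref{eq:mom} gives (C1).

For (C2), we construct for each $\ell\ge1$ a polynomial $g_\ell\ne0$, involving only degrees
$i\in[\ell/2,\ell]$ of the parity of $\ell$, such that
\[
\|g_\ell\|_p\gtrsim\ell^{d/2-d/\max\{p,2\}}\|g_\ell\|_2 .
\]
If $p\le2$, consider $g=n_\ell^{-1/2}\sum_j\zeta_{\ell j}Y_{\ell j}$. It has
$\E\|g\|_1=\sqrt{2/\pi}$ and $\E\|g\|_2\le1$, so some realization satisfies $\|g\|_1>\|g\|_2/2$.
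If $p>2$, take $g_\ell=\sum_in_iG_i(\langle\cdot,N\rangle)$, summed over those $i$. Then
$g_\ell(N)=\|g_\ell\|_2^2\asymp\ell^d$, and we apply Nikolskii's inequality
$\|g_\ell\|_\infty\lesssim\ell^{d/p}\|g_\ell\|_p$ \cite{DX}.

When $A_\ell>0$, let $f^{(\ell)}$ be a multiple of $(1-\Delta)^{-s/2}g_\ell$ with
$I(f^{(\ell)})=1$. Since $A_i\ge A_\ell$ for the degrees involved,
$\|f^{(\ell)}\|_{s,p}^2\gtrsim\ell^{d-2\theta}A_\ell$. The $f^{(\ell)}$ lie in a compact set, and
each of their coefficients is eventually zero. So they tend to $0$ in norm, and (C2) follows.

\medskip\noindent\emph{Step 3: reformulation of (C1) and (C2).}
For $s<0$, (C1) always holds, because $\sum_\ell n_\ell C_{\ell,L}\le1$ and $C_{\ell,L}\to0$.
For $\theta>d/2$, (C2) always holds. For $\theta\le d/2$ it fails in the white case. For
$\theta=d/2$ it holds in the coloured case, by dominated convergence.

Let $\theta<d/2$ and $\gamma>0$, and put $B(x)=\sum_{x\le k<2x}\pi_k$. We claim that
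\begin{equation}\label{eq:B}
\text{(C2)}\iff B(x)=o(x^\theta)\quad(x\to\infty).
\end{equation}
Either side forces the coloured case. For $x\ge4$ and $\ell=\lfloor\sqrt x\rfloor$, \eqref{eq:mu}
gives $A_\ell+A_{\ell+1}\gtrsim x^{-d/2}B(x)$. This proves one implication. Conversely,
\[
\ell^{d-2\theta}A_\ell\lesssim\sum_{j\ge0}\frac{B(2^j)}{2^{j\theta}}
\Big(\frac{\ell^2}{2^j}\Big)^{d/2-\theta}e^{-\ell^2/2^{j+3}} .
\]
The weights multiplying $B(2^j)2^{-j\theta}$ have a sum bounded in $\ell$, and each tends to $0$ as
$\ell\to\infty$. This proves \eqref{eq:B}.

For $x\ge2$ we have $B(x)\lesssim\Pi(1-1/x)\le\sum_jB(2^j)e^{-2^j/x}$. The same bounds hold for the
sequence $(k\pi_k)$ and its generating function $t\Pi'(t)$. Hence, as $u\to0^+$,
\begin{align}
\text{(C2)}&\iff\Pi(1-u)=o(u^{-\theta})&&\text{if }0<\theta<d/2,\label{eq:T1}\\
\text{(C2)}&\iff\Pi'(1-u)=o(u^{-1-\theta})&&\text{if }-1<\theta<d/2.\label{eq:T2}
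\end{align}

\medskip\noindent\emph{Step 4: the sparse regime.}
Here $\E Z_L=1$. For $0\le s<1$, \eqref{eq:S} and H\"older's inequality give
$S_L(s)\lesssim q_L^{1-s}$. For $s\ge1$ we have $S_L(s)\gtrsim1$. So (C1) means $s<1$. For
$\theta>-1$, Step 3 and Lemma \ref{lem:speed}(ii) show that (C2) is the condition on $\theta$ in the
theorem. That condition fails at $\theta=0$, since $\kappa(t)-t=o(1-t)$. By monotonicity in $\theta$,
both it and (C2) fail for all $\theta\le0$.

\medskip\noindent\emph{Step 5: the low-disorder regime.}
If $\sum_kk^sb_k=\infty$, then (C1) fails. Assume that this sum is finite. By Step 3 and
Lemma \ref{lem:speed}(i), it suffices to prove (C1) and $\sum_k\pi_kk^{-\theta}<\infty$. Note that
$-\theta<s$. For $s\le1$ both claims follow from $\E Z_L=m^L$ and Lemma \ref{lem:speed}(i).

Let $s>1$ and fix $m'\in(m^s,m)$. By the law of large numbers in $L^s$,
$\E[Z_{L+1}^s\mid Z_L=n]\le m'n^s+Kn$ for all $n\ge0$. Thus $\E Z_{L+1}^s\le m'\E Z_L^s+Km^L$. So
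$\E Z_L^s\lesssim m^L$, and (C1) holds. With $a=\min\{s-1,1\}$ we have
$m-\kappa'(1-u)\le u^a\sum_kk^{1+a}b_k$. Since $q_j\le m^j$, this gives $\gamma_L\asymp m^L$.
Therefore $\sum_k\pi_kk^s=\lim_L\E Z_L^s/\gamma_L<\infty$. \qed

\subsection{Proof of Proposition \ref{prop:weak}}
Realize all fields as $U_L=\sum_{\ell\ge1,j}\sqrt{C_{\ell,L}}\,\zeta_{\ell j}Y_{\ell j}$, with the
same $\zeta_{\ell j}$. If the series in the statement converges, then \eqref{eq:mom}, \eqref{eq:dom}
and dominated convergence give convergence in $L^p(\Omega;H^{s,p})$. Conversely, any weak limit has
independent centered Gaussian coefficients with variances $A_\ell$. So the series converges by
\eqref{eq:mom}.

In the white case the condition is $s<-d/2$. In the coloured case, for $-d/2<s<0$, \eqref{eq:musum}
gives
\begin{equation}\label{eq:weak}
\sum_{\ell\ge1}\ell^{2s+d-1}A_\ell\asymp\sum_k\pi_kk^s\asymp\int_0^1\Pi(1-u)\,u^{-s-1}\,du .
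\end{equation}
Under Assumption \ref{ass} the coloured case means $\alpha<d/2$, and \eqref{eq:weak} is finite
exactly for $s<-\alpha$. The other values of $s$ follow by monotonicity. \qed

\subsection{Proof of Theorem \ref{th:graph}}
We verify the hypotheses of (F1).

\medskip\noindent\emph{Step 1: covariance and exponential tightness.}
Put
\[
R_L(x,x')=v_L\Cov(U_L(x),U_L(x'))=v_LF_L(\cos D(x,x'))-v_L\int F_L\,d\nu .
\]
We have $|v_LF_L|\le1$, and $v_LF_L$ maps $[0,1]$ onto $[0,1]$. For $r<1$ we have
$|F_L|\le\gamma_L\Pi(r)=o(q_L)$ on $[-r,r]$. Since $b_0>0$, $\kappa$ is not odd. If it is not even,
then $F_L=O(\gamma_L)$ on $[-1,0]$ by \eqref{eq:neg}. If it is even, then $D\le\pi/2$. Hence,
uniformly in the points,
\begin{equation}\label{eq:R}
R_L(x,x)\to1,\qquad-o(1)\le R_L\le1+o(1),\qquad
R_L\to0\ \text{ on }\{D\ge\eps\}\text{ for each }\eps>0.
\end{equation}
For $p>2d$, \eqref{eq:mom} and \eqref{eq:S} give
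\begin{equation}\label{eq:sup}
\E\|U_L\|_\infty\lesssim\E\|U_L\|_{1/2,p}\lesssim q_L^{1/4}\to0 .
\end{equation}
By (F2), $\limsup_Lv_L^{-1}\log P(\|U_L\|_\infty>M)\le-M^2/2$. The non-empty closed subsets of
$\X\times[-M,M]$ form a compact subset of $\mathcal K$. This proves exponential tightness.

\medskip\noindent\emph{Step 2: local upper bound.}
Fix $(\Gamma,y)$. We may assume that it is a limit of points $(\gr f_k,(f_k(x_i))_i)$ with $f_k$
continuous, since otherwise small balls around it have probability zero. Then $y_i\in\Gamma_{x_i}$.
Also, each $\Gamma_x$ is a non-empty interval, by the intermediate value theorem along short
geodesics. Put $a^+(x)=\max(\Gamma_x\cup\{0\})$ and $a^-(x)=-\min(\Gamma_x\cup\{0\})$.

Take distinct $z_1,\dots,z_k\in\X$, and write $a_j^\pm=a^\pm(z_j)$ and
$S=\sum_j((a_j^+)^2+(a_j^-)^2)$. Suppose $S>0$. Let $\eps$ be so small that the closed balls $B_j$ of
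radius $\eps$ around the $z_j$ are disjoint, and set
\[
W=\sup_{\xi_j,\xi_j'\in B_j}\ \sum_j\big(a_j^+U_L(\xi_j)-a_j^-U_L(\xi_j')\big).
\]
By \eqref{eq:R}, the variances of this process are at most $(S+o(1))/v_L$. Here the bound
$R_L\ge-o(1)$ controls the cross term of $\xi_j$ and $\xi'_j$. By \eqref{eq:sup}, $\E W\to0$. If
$\gr U_L$ is within distance $\eps$ of $\Gamma$, then $W\ge S-\eps\sum_j(a_j^+ +a_j^-)$. Apply (F2),
let $\eps\to0$, and optimize over the points $z_j$. The local upper limit in (F1) is thus at most
\[
-\frac12\sum_{x\in\X}\big(a^+(x)^2+a^-(x)^2\big).
\]
If this sum is infinite we are done. If it is finite, then $\Gamma_x=\{0\}$ outside a countable set.
As $\Gamma$ is closed, $0\in\Gamma_x$ for every $x$, and the bound equals $-J(\Gamma)$.

\medskip\noindent\emph{Step 3: local lower bound.}
Let $J(\Gamma)<\infty$, $y_i\in\Gamma_{x_i}$ for all $i$, and $\eps>0$. List the finitely many spikes
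of $\Gamma$ that are longer than $\eps$ or are located at some $x_i$. Denote their positions by $z_j$
and their signed heights by $a_j\ne0$; a position may occur twice. We move them as follows.
\begin{itemize}
\item If $y_i\ne0$, exactly one spike $j$ at $x_i$ has $y_i/a_j\in(0,1]$. Choose $z_{j,L}$ with
$v_LF_L(\cos D(x_i,z_{j,L}))=y_i/a_j$. By Step 1 this is possible, and $z_{j,L}\to z_j':=x_i$.
\item For every other listed spike, fix $z_{j,L}=z'_j$ within distance $\eps$ of $z_j$. Choose these
points distinct from each other and from $x_1,\dots,x_n$.
\end{itemize}
Put $\zeta_L=v_L\sum_ja_jU_L(z_{j,L})$ and $h_L=\E[\zeta_LU_L]=\sum_ja_jR_L(\cdot,z_{j,L})$. Since the
$z_j'$ are distinct, \eqref{eq:R} gives
\[
v_L^{-1}\Var\zeta_L\to\sum_ja_j^2\le2J(\Gamma),\qquad h_L(x_i)\to y_i .
\]
Moreover, $h_L\to0$ uniformly away from the points $z_j'$. Near $z'_j$ its values are within $o(1)$
of the segment between $0$ and $a_j$, and $h_L(z_{j,L})\to a_j$. By the intermediate value theorem,
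$\gr h_L$ converges to the union of $\X\times\{0\}$ and the spikes $(z_j',a_j)$. This set is within
distance $\eps$ of $\Gamma$.

So, for large $L$, the event $\|U_L-h_L\|_\infty<\eps$ forces $\gr U_L$ to be within $3\eps$ of
$\Gamma$, and each $U_L(x_i)$ to be within $3\eps$ of $y_i$. By (F3) and \eqref{eq:sup}, this event
has probability at least $\exp(-v_L(J(\Gamma)+o(1)))$. \qed

\subsection{Proof of Theorem \ref{th:cond}}
Put $r_L=\sqrt{q_L}$ and $\tau_L=v_L^{1+d/p}$. Let $\mathcal B$ be the unit ball of
$L^{p'}(\X,\lambda)$, and
\[
Q_L(g,g')=\tau_L\Cov\Big(\int gU_L\,d\lambda,\int g'U_L\,d\lambda\Big)
=r_L^{-2d/p}\iint R_L(x,x')g(x)g'(x')\,\lambda(dx)\lambda(dx').
\]

\noindent\emph{Step 1: the covariance at scale $r_L$.}
Iterating \eqref{eq:abel} gives $\Pi(\kappa_L(t))=\Pi(t)+\Pi(1-q_L)$. Take $t=\cos(r_Lr)$ with $r>0$
and use $\Pi(1-u)\sim Ku^{-\alpha}$. We obtain
$(1-\kappa_L(t))^{-\alpha}\sim q_L^{-\alpha}((r^2/2)^{-\alpha}+1)$, that is,
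$v_LF_L(\cos(r_Lr))\to\Phi(r)$.

Next, $F_L\le\gamma_L\Pi$ on $[0,1)$ and $\gamma_L\asymp q_L^{1+\alpha}$. Together with
\eqref{eq:neg} when $\kappa$ is not even, this gives
\[
v_L|F_L(\cos D)|\lesssim\min\{1,(r_L/D)^{2\alpha}\}\quad\text{on }\X\times\X .
\]
Choosing $d/p<\beta<\min\{\alpha,d/2\}$, we get
$v_L\int|F_L|\,d\nu\lesssim r_L^{2\beta}=o(r_L^{2d/p})$. Since $\alpha p>d$, dominated convergence in
rescaled normal coordinates now shows that, for each fixed $\eps>0$,
\[
r_L^{-2d/p}\,\big\|R_L(x,\cdot)-\Phi(D(x,\cdot)/r_L)\,\mathbf 1_{\{D(x,\cdot)\le\eps\}}
\big\|_{L^{p/2}(\lambda)}\to0 .
\]
This norm does not depend on $x$. By Young's inequality for integral kernels, we may therefore
replace $R_L$ by $\Phi(D/r_L)\mathbf 1_{\{D\le\eps\}}$ in $Q_L$, with an error $o(1)$ that is uniform
on $\mathcal B\times\mathcal B$.

\medskip\noindent\emph{Step 2: three properties of $Q_L$.}
\begin{itemize}
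\item[(a)] $Q_L(g,g')\to0$ uniformly over $g,g'\in\mathcal B$ supported in two fixed disjoint closed
sets.
\item[(b)] For each $z\in\X$ there are $g_L\in\mathcal B$, with supports shrinking to $z$, such that
$Q_L(g_L,g_L)\to\Sigma$.
\item[(c)] $\limsup_L\sup_{g,g'\in\mathcal B}Q_L(g,g')\le\Sigma$.
\end{itemize}
Property (a) is immediate from Step 1. For (b), take $g\in C_c(\R^d)$ with $\|g\|_{p'}=1$, transport
$g(\cdot/r_L)$ to $\X$ by normal coordinates at $z$, and normalize it in $L^{p'}(\lambda)$. The value
of $Q_L$ then tends to $|\X|^{-2/p}\iint\Phi(|\xi-\xi'|)g(\xi)g(\xi')\,d\xi\,d\xi'$. A diagonal argument
along a maximizing sequence gives (b).

For (c), by the Cauchy--Schwarz inequality we may take $g'=g$. After replacing the kernel as in
Step 1 we may also take $g\ge0$. Fix $\delta>0$, and choose finitely many continuous $\chi_i\ge0$ with
$\sum_i\chi_i^2=1$. We require each $\chi_i$ to be supported in a ball on which normal coordinates
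distort distances and volumes by a factor at most $1+\delta$. Choose $\eps$ so that
$(1+\delta)\sum_i\chi_i(x)\chi_i(x')\ge1$ whenever $D(x,x')\le\eps$. Since $\Phi$ is positive and
decreasing, a change of variables in each ball gives
\begin{align*}
Q_L(g,g)&\le o(1)+(1+\delta)\sum_ir_L^{-2d/p}\iint\Phi(D/r_L)\,(\chi_ig)(x)(\chi_ig)(x')\,
\lambda(dx)\lambda(dx')\\
&\le o(1)+(1+O(\delta))\,\Sigma\sum_i\|\chi_ig\|_{p'}^2 .
\end{align*}
As $p'/2<1$, the reverse Minkowski inequality yields
$\sum_i\|\chi_ig\|_{p'}^2=\sum_i\|\chi_i^2g^2\|_{p'/2}\le\|g^2\|_{p'/2}\le1$. This proves (c).

\medskip\noindent\emph{Step 3: the LDP.}
We use (F1) again; the weak topology is metrizable. The sets $\{\eta:\eta(\X)\le M\}$ are compact, so
exponential tightness follows from (c), \eqref{eq:sup} and (F2).

For the upper bound at $\eta$, take disjoint compact sets $E_1,\dots,E_k$ with
$a_i=\eta(E_i)^{1/p}>0$, and open neighbourhoods $O_i$ of them with disjoint closures. The variable
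$W=\sum_ia_i\|U_L\|_{L^p(O_i)}$ is the supremum of a centered Gaussian process. By (a) and (c), its
variances are at most $(\Sigma\sum_ia_i^2+o(1))/\tau_L$, and $\E W\to0$. For $0<\eps<1$, the set
$\{\eta':\eta'(O_i)>(1-\eps)^pa_i^p\text{ for all }i\}$ is an open neighbourhood of $\eta$. If it
contains $|U_L|^p\lambda$, then $W\ge(1-\eps)\sum_ia_i^2$. By (F2), the local upper limit is at most
$-\sum_i\eta(E_i)^{2/p}/(2\Sigma)$.

Taking singletons gives the bound $-J_p(\eta)$ for purely atomic $\eta$. If the non-atomic part of
$\eta$ has mass $a>0$, then for every $k$ there are $k$ disjoint compact sets of mass at least
$a/(2k)$. Since $k^{1-2/p}\to\infty$, the local upper limit is then $-\infty$.

For the lower bound it suffices, by truncation, to treat a measure $\eta$ with masses $a_i^p$ at
finitely many distinct points $z_i$. Let $g_{i,L}$ be given by (b) at $z_i$, and put
\[
\zeta_{i,L}=\frac{\tau_L}{\Sigma}\int g_{i,L}U_L\,d\lambda,\qquad h_{i,L}=\E[\zeta_{i,L}U_L].
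\]
Then $\int h_{i,L}\,g\,d\lambda=Q_L(g_{i,L},g)/\Sigma$. By duality, (b) and (c) give
$\|h_{i,L}\|_p\to1$, and (a) gives $h_{i,L}\to0$ in $L^p$ outside any neighbourhood of $z_i$. Hence
$h_L=\sum_ia_ih_{i,L}$ satisfies $|h_L|^p\lambda\to\eta$. By (a) and (b),
$\tau_L^{-1}\Var(\sum_ia_i\zeta_{i,L})\to2J_p(\eta)$. So (F3) and \eqref{eq:sup} yield
\[
P(\|U_L-h_L\|_p<\eps)\ge\exp\big(-\tau_L(J_p(\eta)+o(1))\big).
\]
On this event $|U_L|^p\lambda$ is within $O(\eps)$ of $|h_L|^p\lambda$ in total variation. This gives
the local lower bound. \qed

\subsection{Proof of Theorem \ref{th:high}}
We use Steps 1--3 of the proof of Theorem \ref{th:sob}. By \eqref{eq:S},
$S_L(0)\asymp q_L\ge1-t^*>0$. So (C1) means $s<0$, and then $\theta>0$. If $\gamma=0$, then
$\alpha=\infty$ and we are in the white case. The claims then follow from Step 3 and
Proposition \ref{prop:weak}.

Let $\gamma>0$, so that $\gamma=m^{-\alpha}$. By \eqref{eq:abel}, the function $\Psi=\Pi-\Pi(t^*)$
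satisfies $\Psi\circ\kappa=\gamma\Psi$, and it is positive on $(t^*,1)$. Fix $t_0\in(t^*,1)$, and
define $t_n\uparrow1$ by $\kappa(t_{n+1})=t_n$. Then $\Psi(t_n)=m^{\alpha n}\Psi(t_0)$. The ratios
$(1-t_n)/(1-t_{n+1})$ are at most $m$ and tend to $m$. Thus $1-t_n\ge m^{-n}(1-t_0)$ and
$1-t_n=m^{-n+o(n)}$. By monotonicity of $\Pi$,
\[
u^{-\alpha}\lesssim\Pi(1-u)\le u^{-\alpha-o(1)}\qquad(u\to0^+).
\]
So the coloured case occurs exactly when $\alpha<d/2$, and the condition in \eqref{eq:T1} holds
exactly when $\theta>\alpha$. By Step 3, (C2) is equivalent to $\theta>\min\{\alpha,d/2\}$. The same
bounds show that \eqref{eq:weak} is finite exactly for $s<-\alpha$. The claim on weak convergence
follows as in the proof of Proposition \ref{prop:weak}. \qed

\end{document}
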